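# Square-Root Regret with Handover Costs on Independent Stationary Channels, without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user selects among $M$ radio access technologies (RATs) for $T$ slots, observes only the throughput it receives, and pays $c$ per handover. Regret bounds for Markovian channels deteriorate with the mixing time, while bounds for arbitrary channels grow like $T^{2/3}$ up to logarithms. We show that both drawbacks disappear when the channels are bounded, stationary, mutually independent and restless. For this class and $T\ge M\ge2$, the minimax expected regret against the best single RAT, including handover costs, is $\Theta(\min\{T,\sqrt{(1+c)MT}\})$. With a budget of $S$ handovers in place of a cost, it is $\Theta(\min\{T,\sqrt{MT}+MT/(S+1)\})$. The constants are absolute, and no Markov, mixing or ergodicity assumption is made. A square-root bound with an extra logarithm holds against a clairvoyant user who makes a known number of handovers. Our policy converts channel fluctuations into extra throughput, which pays for the estimation error that the same fluctuations cause. Without independence or without stationarity the exponent returns to $2/3$, and for rested channels the worst-case regret is linear.**

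## I. Introduction

A millimeter wave (mmWave) link offers high rates in line of sight and almost nothing when blocked. A User Equipment (UE) in a heterogeneous network (HetNet) must therefore choose among RATs whose throughput is strongly correlated in time, and every comparison between them costs a handover.

Wang, Dutta, Buccapatnam and Chiang [1] formulated this task as a Markovian bandit with switching costs. Their mHS policy has logarithmic regret under two conditions: a channel is frozen while it is not in use, and the UE is given a lower bound on the eigenvalue gaps of the chains. The regret coefficient grows as the inverse square of that bound. However, obstacles move whether or not the UE is listening, and the duration of a blockage is among the things the UE does not know. Other bounds for Markovian bandits also depend on mixing parameters [2]–[4].

The known way to remove this dependence is to treat the throughputs as arbitrary sequences. Handover costs then raise the regret from $\sqrt T$ to $T^{2/3}$, up to logarithms [5]–[7]. This leads to our question: *what must a UE lose to uncertainty and handovers when it knows nothing about the timescales of its channels?*

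We answer it, up to absolute constants, for independent stationary channels. With unit handover cost, the loss has the same order as for i.i.d. channels with free handovers.

Our main contributions are:

- We give a UE-side policy that needs no channel model. It combines a short contest between two RATs with a private random delay in the records kept for each RAT. (Section III-B)
- For independent stationary restless channels, we prove total regret $O(\sqrt{(1+c)MT})$, and regret $O(\sqrt{MT}+MT/(S+1))$ with at most $S$ handovers. To our knowledge, the best earlier bounds for this class were the adversarial ones: $\tilde O(M^{1/3}T^{2/3})$ at unit cost and $\tilde O(T\sqrt{M/S})$ with a budget [5], [8]. (Section III-C)
- Under the same assumptions, and for known $m$ and $T$, we prove total regret $O(\sqrt{(1+c)(m+1)MT\ln(2MT)})$ against the best schedule with $m$ handovers chosen in hindsight. (Section III-C)
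- We show that the two single-RAT bounds are optimal already for two-state channels, and that none of independence, stationarity and restlessness can simply be dropped. (Section IV)

## II. System Model

### A. HetNets with Unknown Timescales

The UE has access to $M\ge2$ RATs. In slot $t\in\mathbb Z$, RAT $j$ offers a normalized throughput $x_j(t)\in[0,1]$. The channels are *restless*: these values do not depend on the UE's choices. We assume:

- **(A1)** The processes $x_1,\dots,x_M$ are mutually independent.
- **(A2)** Each process $x_j$ is strictly stationary.

One example is a three-state chain for line of sight, non-line of sight and outage, in steady state, with hidden states and any transition matrix. Others are semi-Markov channels with heavy-tailed blockages, non-ergodic channels, and arbitrary periodic traces with independent uniform phases. Assumption (A1) excludes a random obstacle that blocks several links at once.

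### B. Online Learning with Handover Costs

In each slot $t\ge1$, a policy selects a RAT $\alpha(t)$, using its past observations and private randomness. It then receives and observes $x_{\alpha(t)}(t)$. The number of handovers is
$$H(T)=\#\{2\le t\le T:\alpha(t)\ne\alpha(t-1)\}.$$
Each costs $c\ge0$. Our upper bounds also cover RAT-specific association and dissociation costs that total at most $c$ per handover.

The difficulty is that two RATs are never observed at the same time. A difference between two measurements may reflect a difference between the RATs, or only a fluctuation in time. Frequent alternation separates the two explanations, but is expensive.

## III. Online Learning for RAT Selection without Mixing

### A. Problem Formulation

Let $\Sigma_m$ be the set of schedules $\sigma:\{1,\dots,T\}\to\{1,\dots,M\}$ with at most $m$ handovers. The *sampling regret* and the *total regret* are
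$$Q_m(T)=E\Big[\max_{\sigma\in\Sigma_m}\sum_{t=1}^T x_{\sigma(t)}(t)-\sum_{t=1}^T x_{\alpha(t)}(t)\Big],\qquad R_m(T)=Q_m(T)+c\,E[H(T)].\tag{1}$$
For $m=0$, the benchmark is the best single RAT in hindsight.

The benchmark in [1] is $T\mu^*$, where $\mu^*=\max_jE[x_j(1)]$. We denote the corresponding regrets by $\bar Q$ and $\bar R$, so that $\bar Q\le Q_0$ and $\bar R\le R_0$. We bound $Q_0,R_0$ from above and $\bar Q,\bar R$ from below. The minimax rates therefore hold for both benchmarks. All implied constants are absolute.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $B$ | Slots per block | $s_f,N_f$ | First block and length of frame $f$ |
| $J,I$ | Anchor and challenger RATs | $\pi,q$ | Their distributions |
| $p$ | Learned distribution | $\ell_i$ | Length of a visit to challenger $i$ |
| $v_j$ | Private bit of RAT $j$ | $z_j$ | $x_j$ shifted by $v_j$ blocks |

TABLE I: Main Notation

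### B. Network Selection Algorithm

Fix a power of two $B\ge2$. Block $b$ consists of slots $(b-1)B+1,\dots,bB$. If $\ell$ divides $B$, the positions in a block split into $B/\ell$ consecutive intervals of length $\ell$, called *$\ell$-cells*. We write $x_j[b,C]$ for the average of $x_j$ over cell $C$ of block $b$, and $x_j[b]$ for its average over the whole block. The vector of block averages is $x[b]$.

The first ingredient is a single win-stay, lose-shift decision [12].

> **Algorithm 1: Duel**
>
> **Input:** RATs $i,j$ and a cell of a block.
>
> 1. Choose $A\in\{i,j\}$ by a fair coin, and a slot $u$ uniformly from the cell.
> 2. Use $A$ up to and including slot $u$.
> 3. With probability $x_A(u)$, keep $A$ for the rest of the cell. Otherwise use the other RAT for the rest of the cell.

A duel beats the average of the two RATs by an amount quadratic in their difference, less a constant (Lemma 1). This surplus will pay for learning. It vanishes if the channels move in step. Independence rules this out on average, but a learner's weights depend on the past and could be large exactly when the channels happen to be aligned.

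The second ingredient removes that possibility. To measure RAT $j$, the UE observes it in two consecutive blocks and records only one. The choice is made by a private bit $v_j$ that is fixed for the whole run. Under (A1) and (A2), the records are independent of these bits, so the weights cannot depend on the alignment that the bits control.

Given a probability vector $p$, define
$$\pi_i=\Big(1-\frac1B\Big)p_i+\frac1{MB},\qquad q_i=\frac{\pi_i/\ell_i}{\sum_r\pi_r/\ell_r},\tag{2}$$
where $\ell_i$ is the least power of two that is at least $B\min\{1,M\pi_i\}$. Thus a RAT of low weight is still visited often, but only briefly. Let $e_i$ be the $i$th unit vector.

> **Algorithm 2: Duel-and-Delay RAT Selection**
>
> **Input:** Block length $B$ and an update rule.
>
> **Initialization:** Set $s=1$ and $p$ uniform. Draw independent fair bits $v_1,\dots,v_M$.
>
> **For** frames $f=1,2,\dots$:
>
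> 1. Compute $\pi,\ell,q$. Independently draw $J\sim\pi$, $I\sim q$, an integer $k\ge0$ with probability $2^{-k-1}$, and a fair coin. Draw a uniform $\ell_I$-cell $C$.
> 2. The frame consists of the $N=k+4$ blocks starting at $s$. Use $J$ throughout, except as specified in steps 3 and 4.
> 3. **Heads (duel frame).** Run Duel on $I,J$ in cell $C$ of every block of the frame. Set $\hat g=0$.
> 4. **Tails (measurement frame).** Use $I$ in cell $C$ of blocks $s+k$ and $s+k+1$. With $\rho_k=\min\{2^{k+2},32\}$, set
> $$\hat g=\frac{\rho_k}{q_I}\Big(x_I[s+k+v_I,C]-x_J[s+k+2+v_J,C]\Big)e_I.$$
> 5. Update $p$ from $\hat g$, and set $s\leftarrow s+N$.

Both averages in step 4 are observed, whatever the bits are. Observations from duels never enter the update.

Let $\varepsilon=2^{-23}$. We use one of two standard update rules.

**(a) Tsallis regularization** [13], [14]. Let $\theta$ be the sum of all vectors $\hat g$ so far and $\eta=\varepsilon/\sqrt M$. Choose the probability vector $p$ that maximizes $\langle p,\theta\rangle+\frac2\eta\sum_i\sqrt{p_i}$.

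**(b) Fixed share** [15]. With $\eta=\varepsilon/M$ and $\gamma=1/(2T)$, set
$$p_i\leftarrow(1-\gamma)\frac{p_ie^{\eta\hat g_i}}{\sum_rp_re^{\eta\hat g_r}}+\frac\gamma M.$$

### C. Upper Bounds on the Total Regret

**Theorem 1.** *Assume (A1) and (A2).*

*i) For every power of two $B\ge2$ and every $T\ge1$, Algorithm 2 with rule (a) satisfies*
$$H(T)\le4\lceil T/B\rceil\ \text{ on every sample path},\qquad Q_0(T)\le2^{25}MB+6\lceil T/B\rceil.\tag{3}$$

*ii) There is a policy that knows only $M$ and $c$ and satisfies, for all $T$,*
$$R_0(T)=O\big(\min\{T,\sqrt{(1+c)MT}\}\big).\tag{4}$$

*iii) Given $T\ge M$ and an integer $S\ge0$, there is a policy with $H(T)\le S$ on every sample path and*
$$Q_0(T)=O\big(\min\{T,\sqrt{MT}+MT/(S+1)\}\big).\tag{5}$$

*Proof (Sketch):* Put $z_j(t)=x_j(t+v_jB)$. The learner sees only $z$, which is independent of $v$. Given $z$, the duel surplus is therefore averaged over relative shifts of $-1$, $0$ and $1$ blocks. It controls the squared differences between RATs in the same block and in neighboring blocks. The measurement in step 4 is a sum of at most three such differences. Hence the surplus cancels the second-order term in the learner's regret, at a learning rate that does not shrink with $T$. What remains is $O(MB)$ for the initial uncertainty and $O(1)$ per block. The full proof is in Appendices A–D. ■

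With long blockages, a good schedule can far outperform every single RAT. The same method competes with such schedules.

**Theorem 2.** *Assume (A1) and (A2). Given $M,c,m$ and $T$, there is a policy with*
$$R_m(T)=O\Big(\sqrt{(1+c)(m+1)MT\ln(2MT)}\Big).\tag{6}$$

**Remark 1.** *The benchmark in (6) sees all channels in advance and pays nothing for its handovers. For fixed $c$, (6) has the same order as the guarantee of Exp3.S [9], in which the learner also switches for free.*

**Remark 2.** *These bounds hold in expectation and uniformly over channels. They do not give logarithmic regret on a fixed instance. The constants were chosen for a short proof and are not a practical tuning.*

## IV. Performance Evaluation

We evaluate the policy analytically, by comparing it with every other policy.

### A. Matching Lower Bounds

**Theorem 3.** *Let $T\ge M\ge2$. Consider independent, stationary, irreducible, aperiodic Markov channels, each with at most two states and with throughput in $\{0,1\}$.*

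*i) For every $c\ge0$, every policy has $\bar R(T)=\Omega(\min\{T,\sqrt{(1+c)MT}\})$ on some such instance.*

*ii) Every policy that makes at most $S$ handovers has $\bar Q(T)=\Omega(\min\{T,\sqrt{MT}+MT/(S+1)\})$ on some such instance.*

Thus (4) and (5) are optimal in all parameters. The dependence on $c$ and $S$ comes from a simple mmWave scenario: all links are in outage, except that one unknown link has rare periods of line of sight. The proof is in Appendix E.

### B. Role of the Assumptions

Deterministic sequences satisfy (A1). Without (A2), the $\tilde\Omega(M^{1/3}T^{2/3})$ lower bound of [6] therefore applies to $R_0$. The next result, proved in Appendix F, treats the other two assumptions.

**Proposition 1.** *i) Let $c=1$ and $n=\lfloor T/2\rfloor\ge\max\{M,6\}$. For every policy there are jointly stationary, possibly dependent, restless channels on which*
$$\bar R(T)\ge\frac{M^{1/3}n^{2/3}}{300\log_2n}-\frac13.$$

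*ii) Let $M=2$ and $T>64$. Suppose the channels are rested, so that each moves only when used. For every policy there are independent chains with at most two states, started in steady state, on which $\bar Q(T)\ge T/500$.*

| Channel class (no bound on mixing) | Minimax total regret |
|---|---|
| Arbitrary sequences | $\tilde\Theta(T^{2/3})$ [5], [6] |
| Jointly stationary, restless | $\tilde\Theta(T^{2/3})$ |
| Independent, stationary, rested | $\Theta(T)$ |
| **Independent, stationary, restless** | $\Theta(\sqrt T)$ |

TABLE II: Growth in $T$ for $M=2$ and $c=1$

## V. Related Work

**RAT Selection in HetNets:** The mHS policy [1] combines an index rule with the block schedule of Agrawal, Hegde and Teneketzis [20]. Shen, Tekin and van der Schaar [19] study handover costs in a non-stochastic model. Our model keeps independence and stationarity, but needs no description of the dynamics.

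**Markovian and Mixing Bandits:** Logarithmic or nearly logarithmic regret against the best arm is known for restless chains, with constants that depend on the chains [2], [3]. Hira et al. [4] allow hidden states and obtain $O(\sqrt{T\log T})$ worst-case regret given a bound on the bias functions. Mixing arms are studied in [16], [17]. The lower bounds in [17] count pulls of arms with inferior means. They do not conflict with ours, which counts the throughput actually received. Ortner et al. [18] compete with the optimal feedback policy, a different benchmark, with constants that depend on mixing times.

**Bandits with Switching Costs:** For arbitrary sequences, batching gives $O(T^{2/3})$ regret [5], [21]. Dekel et al. [6] showed that this exponent is optimal, and Gan [7] sharpened the rate to $(T/\log T)^{2/3}$. Switching budgets are treated in [8]. The construction in [6] adds one common random process to all arms. Theorem 1 shows that such traces lose their difficulty when they are repeated periodically with an independent uniform phase for each arm.

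**Bandits with Probes:** The idea that a surplus can pay for estimation error appears in Bhaskara et al. [10], where the learner receives the better of two probed arms. The closest analysis is Guan's two-probe contrast policy [11]. It uses an anchor, an exploratory arm and a square-root regularizer, and cancels the stability term against the surplus. Our Lemma 5 and its use follow that pattern. In [11], however, the model supplies both the surplus and a simultaneous comparison of two arms, and our UE has neither. The duel creates the surplus, and the private bits make it control comparisons taken at different times. Reward-dependent switching of a kind related to the duel is used in [22].

## VI. Conclusion

For independent stationary restless channels, we determined the minimax regret of RAT selection up to absolute constants, for every handover cost and every handover budget. The UE needs no mixing time, and the regret depends on none. Practical constants, partial dependence between links, and tracking with unknown $m$ remain open.

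## APPENDIX

### A. Duels and Private Bits

The quantities in (2) satisfy
$$p_i\le2\pi_i,\qquad q_i\ell_i=\kappa B\pi_i,\qquad q_i\ge\tfrac14\max\{p_i,1/M\},\tag{7}$$
where $\kappa\in[\frac12,1]$ does not depend on $i$. The first inequality holds because $B\ge2$. Next, $BM\pi_i\ge1$, so $1\le\ell_i\le B$ and $\ell_i<2BM\pi_i$. Thus $a_i=B\pi_i/\ell_i$ satisfies
$$\max\{\pi_i,1/(2M)\}\le a_i\le\max\{\pi_i,1/M\}.$$
Hence $1\le\sum_ia_i\le2$. The other two claims follow from $q_i=\kappa a_i$ with $\kappa=1/\sum_ia_i$.

**Lemma 1.** *For fixed throughputs, a duel between $i$ and $j$ in an $\ell$-cell $C$ of block $b$ has expected throughput at least*
$$\frac\ell2\big(x_i[b,C]+x_j[b,C]\big)+\frac\ell4\big(x_i[b,C]-x_j[b,C]\big)^2-\frac14.$$

*Proof:* The case $i=j$ is immediate. Otherwise let $\delta_t=x_i(t)-x_j(t)$. Given $u$, RAT $i$ is used with probability $1/2$ in each slot $t\le u$. In each slot $t>u$ it is used with probability $\frac12x_i(u)+\frac12(1-x_j(u))=\frac12(1+\delta_u)$. The expected excess over the average of the two RATs is therefore
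$$\frac1{2\ell}\sum_{u<t}\delta_u\delta_t=\frac1{4\ell}\Big[\Big(\sum_t\delta_t\Big)^2-\sum_t\delta_t^2\Big].$$
Finally, $\sum_t\delta_t^2\le\ell$. ■

Put $z_j(t)=x_j(t+v_jB)$, and use the bracket notation for $z$ as well. Generate the draws in step 1 of frame $f$ from a seed $\xi_f$. The seeds are i.i.d. and independent of $(x,v)$, and the duels use separate randomness. Let
$$\mathcal G_f=\sigma(z,\xi_1,\dots,\xi_{f-1}),\qquad E_f=E[\,\cdot\mid\mathcal G_f].$$
Note that $\mathcal G_f$ contains the entire path of $z$, including its future.

**Lemma 2.** *The vector $v$ is independent of $(z,\xi_1,\xi_2,\dots)$. The first block $s_f$ and the distribution $p_f$ of frame $f$ are $\mathcal G_f$-measurable.*

*Proof:* Given any value of $v$, the processes $z_j$ are independent by (A1), and each has the law of $x_j$ by (A2). So the conditional law of $z$ does not depend on $v$. The seeds are independent of $(z,v)$, which gives the first claim.

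The difference in step 4 equals $z_I[s+k,C]-z_J[s+k+2,C]$. Thus $(s_{f+1},\hat g_f)$ is a function of $(s_f,p_f,z,\xi_f)$. The second claim follows by induction. ■

This is the only place where the analysis of Algorithm 2 uses (A1) and (A2).

### B. Surplus and Estimation Error in One Frame

Fix a frame $f$, and drop its index from $s,N,p,\pi,\ell,q,\hat g$. Let
$$w_k=P(N>k)=\min\{1,2^{3-k}\}=2^{-k-2}\rho_k,\qquad k\ge0.$$
Then $w_k\le2w_{k+1}$ and $E[N]=5$. For $i\ne j$, let $E_C$ denote the average over the $\ell_i$-cells, and define
$$d_{ij}(b)=E_C\sum_{a,a'\in\{0,1\}}\big(z_i[b-a,C]-z_j[b-a',C]\big)^2,$$
$$D(b)=\sum_{i\ne j}\pi_i\pi_jd_{ij}(b),\qquad W_f=\sum_{k\ge0}w_kD(s+k).$$
The sum defining $D$ is over ordered pairs. The next two lemmas compare the surplus and the estimation error with the same $\mathcal G_f$-measurable quantity $W_f$.

**Lemma 3.** *The throughput $Y_f$ of frame $f$ satisfies*
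$$E_f[Y_f]\ge B\,E_f\Big[\sum_{b=s}^{s+N-1}\Big\langle p,\frac{z[b]+z[b-1]}2\Big\rangle\Big]+\frac B{64}W_f-\frac98E[N].$$

*Proof:* Condition also on $v$, $k$ and the coin. This fixes $x$ and leaves the law of $(I,J,C)$ unchanged.

Consider a block $b$ of the frame. Put $\beta=\frac12$ in a duel frame. In a measurement frame, put $\beta=1$ for $b\in\{s+k,s+k+1\}$ and $\beta=0$ otherwise. Apart from the last two terms in Lemma 1, the expected throughput of the block is
$$\sum_{i,j}q_i\pi_j\Big(Bx_j[b]+\beta\ell_i\big(x_i[b]-x_j[b]\big)\Big)=B\langle\pi,x[b]\rangle\ge B\langle p,x[b]\rangle-1.$$
The terms containing $\beta$ cancel because $q_i\ell_i\pi_j=\kappa B\pi_i\pi_j$ is symmetric in $i$ and $j$.

In a duel frame, Lemma 1 and $\kappa\ge\frac12$ add at least
$$\frac B8\sum_{i\ne j}\pi_i\pi_jE_C\big(x_i[b,C]-x_j[b,C]\big)^2-\frac14.$$

Now average over $v$, which is conditionally uniform by Lemma 2. Since $x_j[b,C]=z_j[b-v_j,C]$, the vector $x[b]$ averages to $(z[b]+z[b-1])/2$. The last display averages to $BD(b)/32-1/4$. A frame is a duel frame with probability $1/2$, independently of its length, and it contains block $s+k$ with probability $w_k$. Summing over blocks proves the claim. ■

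Define
$$G_f=\sum_{b=s}^{s+N-1}z[b],\qquad u_f=z[s+N-1],$$
$$V_f=\sum_iq_ip_i(1-p_i)\hat g_i^2,\qquad U_f=\operatorname{Var}_p(u_f),$$
where $\operatorname{Var}_p(g)=\min_\omega\sum_ip_i(g_i-\omega)^2$.

**Lemma 4.** *The vector $E_f[\hat g-G_f]$ has equal coordinates. Moreover,*
$$E_f[V_f]\le1920\,W_f,\qquad E_f[U_f]\le W_f.$$

*Proof:* The probability of tails together with a given $k$ is $2^{-k-2}$. Therefore
$$E_f[\hat g_i]=\sum_kw_k\big(z_i[s+k]-\langle\pi,z[s+k+2]\rangle\big),\qquad E_f[G_f]=\sum_kw_kz[s+k].$$
This proves the first claim.

Let $\Delta_{ij}(b)=z_i[b,C]-z_j[b+2,C]$, where $C$ is a uniform $\ell_i$-cell. Then
$$E_f[V_f]=\sum_kw_k\rho_k\sum_{i,j}p_i(1-p_i)\pi_j\,E_C\big[\Delta_{ij}(s+k)^2\big].\tag{8}$$
Suppress $C$ in the notation. For $j\ne i$,
$$\Delta_{ij}(b)=(z_i[b]-z_j[b+1])+(z_j[b+1]-z_i[b+1])+(z_i[b+1]-z_j[b+2]).$$
Hence $E_C[\Delta_{ij}(b)^2]\le3\big(d_{ij}(b+1)+d_{ij}(b+2)\big)$. The weight of this term in the inner sum of (8) is at most $2\pi_i\pi_j$.

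For $j=i$ and every $r\ne i$,
$$\Delta_{ii}(b)=(z_i[b]-z_r[b+1])+(z_r[b+1]-z_i[b+2]).$$
Hence $E_C[\Delta_{ii}(b)^2]\le2\big(d_{ir}(b+1)+d_{ir}(b+2)\big)$. The weight of this term is at most $\pi_i(1-p_i)\le2\sum_{r\ne i}\pi_i\pi_r$.

The inner sum in (8) is thus at most $10\big(D(s+k+1)+D(s+k+2)\big)$. Using $\rho_k\le32$ and $w_k\le2w_{k+1}\le4w_{k+2}$, we obtain $E_f[V_f]\le32\cdot10\cdot6\,W_f$.

Finally, (7) and Jensen's inequality over cells give
$$U_f\le2\operatorname{Var}_\pi(u_f)=\sum_{i\ne j}\pi_i\pi_j(u_{f,i}-u_{f,j})^2\le D(s+N-1).$$
Since $P(N-1=k)\le w_k$, the last claim follows. ■

### C. The Update Rules

For rule (a), put $m=0$ and $\Lambda=M$. For rule (b), put $\Lambda=M(m+1)\ln(2MT)$.

**Lemma 5.** *On every sample path, for every $F\le T$ and every sequence of RATs $j_1,\dots,j_F$ with at most $m$ changes,*
$$\sum_{f=1}^F\Big(\langle e_{j_f}-p_f,\hat g_f\rangle+\tfrac12\big|\langle p_{f+1}-p_f,u_f\rangle\big|\Big)\le\frac{2\Lambda}\varepsilon+\varepsilon\sum_{f=1}^F(36V_f+2U_f).$$

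*Proof:* Within one frame write $\hat g=ye_I$. Then $|y|\le32/q_I$ and $V_f=q_Ip_I(1-p_I)y^2$.

*Rule (a).* Let $\Phi(\theta)$ be the maximum value in the rule. Then $\Phi(0)=2M/\varepsilon$, and $\Phi(\theta)\ge\theta_j$ for all $j$. The maximizer is $p=\nabla\Phi(\theta)$, with $p_i=(\eta(\lambda-\theta_i))^{-2}$ for a normalizing value $\lambda>\max_i\theta_i$. With $h_i=p_i^{3/2}$, differentiation gives
$$dp_i=2\eta h_i\Big(d\theta_i-\frac{\sum_rh_r\,d\theta_r}{\sum_rh_r}\Big).\tag{9}$$
Consequently,
$$g^\top\nabla^2\Phi(\theta)\,g=2\eta\|g\|_p^2,\qquad\text{where }\ \|g\|_p^2=\min_\omega\sum_ip_i^{3/2}(g_i-\omega)^2.$$

Let $p(\tau)=\nabla\Phi(\theta+\tau\hat g)$ for $\tau\in[0,1]$. Every probability vector satisfies $\sqrt{p_i}\,p_I\le\sum_rp_r^{3/2}$. So (9) implies, for all $i$,
$$\Big|\frac d{d\tau}\ln p_i(\tau)\Big|\le2\eta|y|\sqrt{p_I(\tau)}.$$
By (7), $\eta\sqrt{p_I}\le4\varepsilon q_I$. As long as $p_I(\tau)\le2p_I$, the right side is therefore at most $256\sqrt2\,\varepsilon<\ln2$. By continuity, $p(\tau)\le2p$ coordinatewise on all of $[0,1]$.

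The Hessian form along this segment is thus at most $6\eta\|\cdot\|_p^2$. Taylor's theorem and the Cauchy–Schwarz inequality give
$$\Phi(\theta+\hat g)-\Phi(\theta)\le\langle p,\hat g\rangle+3\eta\|\hat g\|_p^2,$$
$$|\langle p(1)-p,u_f\rangle|\le3\eta\big(\|\hat g\|_p^2+\|u_f\|_p^2\big).$$
Here $\|u_f\|_p^2\le U_f$ and $\eta\le\varepsilon$. Taking $\omega\in\{0,1\}$ shows that
$$\|e_I\|_p^2\le\min\{p_I,1-p_I\}^{3/2}\le2\sqrt{p_I}\,p_I(1-p_I).$$
Hence $\eta\|\hat g\|_p^2\le8\varepsilon V_f$. Summing over frames and telescoping $\Phi$ proves the claim.

*Rule (b).* By (7), $\eta\le4\varepsilon q_I$. Thus $\eta|y|\le128\varepsilon$ and $\eta\operatorname{Var}_p(\hat g)\le4\varepsilon V_f$. Put
$$\psi(\tau)=\frac1\eta\ln\sum_ip_ie^{\tau\eta\hat g_i},\qquad p_i(\tau)=p_ie^{\eta(\tau\hat g_i-\psi(\tau))}.$$
Again $p(\tau)\le2p$ on $[0,1]$. We have $\psi''(\tau)=\eta\operatorname{Var}_{p(\tau)}(\hat g)$, and the derivative of $\langle p(\tau),u_f\rangle$ is $\eta\operatorname{Cov}_{p(\tau)}(\hat g,u_f)$. Mixing with the uniform distribution changes $\langle p(1),u_f\rangle$ by at most $\gamma$. Therefore
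$$\psi(1)\le\langle p,\hat g\rangle+4\varepsilon V_f,\qquad|\langle p_{f+1}-p_f,u_f\rangle|\le4\varepsilon V_f+\varepsilon U_f+\gamma.$$
For every $j$,
$$\eta\big(\hat g_j-\psi(1)\big)=\ln\frac{p_j(1)}{p_j}\le\ln\frac{p_{f+1,j}}{p_{f,j}}+2\gamma.$$
All weights lie in $[\gamma/M,1]$. On each of the at most $m+1$ runs of constant $j_f$, the logarithms therefore sum to at most $\ln(2MT)$. Since $2\gamma F\le1$, the left side of the lemma is at most
$$\frac{\Lambda+M}\varepsilon+\frac14+\varepsilon\sum_f\big(6V_f+\tfrac12U_f\big).$$
As $\Lambda\ge M\ln4$, this proves the claim. ■

### D. Proof of Theorems 1 and 2

Within a block, a handover can occur only at the start of the block, at the two ends of the cell, and once inside a duel. Hence $H(T)\le4n$, where $n=\lceil T/B\rceil$.

Let $F\le n$ be the number of frames with $s_f\le n$. The event $\{f\le F\}$ belongs to $\mathcal G_f$, so Lemmas 3 and 4 can be summed over $f\le F$ under the expectation. We also use the following fact.

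(∗) *For a fixed block $b$, the expected number of blocks from $b$ to the end of its frame, inclusive, is at most 5, even given $z$.*

Indeed, the frame lengths are i.i.d. and independent of $z$, and $E[N-r\mid N>r]\le5$ for all $r\ge0$.

*The policy.* Let the policy finish frame $F$. By (∗), $E[\sum_{f\le F}N_f]\le n+4$, so this adds at most $5B$ to its expected throughput.

With $u_0=z[0]$, the sum of $(z[b]+z[b-1])/2$ over frame $f$ equals $G_f+(u_{f-1}-u_f)/2$. Summation by parts gives
$$\sum_{f\le F}\langle p_f,u_{f-1}-u_f\rangle\ge\sum_{f\le F}\langle p_{f+1}-p_f,u_f\rangle-1.$$
Since $\frac98(n+4)\le6n$, Lemma 3 yields
$$E\sum_{t=1}^Tx_{\alpha(t)}(t)\ge B\,E\sum_{f\le F}\Big(\langle p_f,G_f\rangle-\tfrac12\big|\langle p_{f+1}-p_f,u_f\rangle\big|+\frac{W_f}{64}\Big)-6B-6n.\tag{10}$$

*The benchmark.* Given $\sigma\in\Sigma_m$, use throughout each block the RAT that $\sigma$ uses in the block's first slot. This block schedule has at most $m$ changes and loses at most $mB$. Replacing $x$ by $z$ loses at most $B$ on each of its at most $m+1$ constant runs.

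Let $\sigma^*$ maximize $\sum_{b\le n}z_{\sigma^*(b)}[b]$ over block schedules with at most $m$ changes, with ties broken by a fixed rule. Put $j_f=\sigma^*(s_f)$. As $\sigma^*$ depends only on $z$, the index $j_f$ is $\mathcal G_f$-measurable. The sequence $(j_f)$ has at most $m$ changes.

A block $b\le n$ of frame $f$ with $\sigma^*(b)\ne j_f$ lies between a change of $\sigma^*$ and the end of that frame. By (∗), there are at most $5m$ such blocks in expectation. Hence
$$E\max_{\sigma\in\Sigma_m}\sum_{t=1}^Tx_{\sigma(t)}(t)\le B\,E\sum_{f\le F}\langle e_{j_f},G_f\rangle+(7m+1)B.\tag{11}$$

*Cancellation.* Subtract (10) from (11). The vector $e_{j_f}-p_f$ is $\mathcal G_f$-measurable and its coordinates sum to zero. By Lemma 4, we may therefore replace $G_f$ by $\hat g_f$ under the expectation. Lemma 5 and the moment bounds in Lemma 4 now give
$$Q_m(T)\le\frac{2\Lambda B}\varepsilon+B\Big(\varepsilon(36\cdot1920+2)-\frac1{64}\Big)E\sum_{f\le F}W_f+7(m+1)B+6n.$$
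Since $36\cdot1920+2<2^{17}$ and $\varepsilon=2^{-23}$, the coefficient of $E\sum_fW_f$ is negative. Thus
$$Q_m(T)\le2^{25}\Lambda B+6\lceil T/B\rceil.\tag{12}$$
This proves Theorem 1.i.

*Tuning for a cost.* If $T\le(1+c)\Lambda$, stay on RAT 1. The regret is then at most $T\le\sqrt{(1+c)\Lambda T}$.

Otherwise $B_0=\sqrt{(1+c)T/\Lambda}$ lies in $(1,T/2)$. Let $B$ be the power of two in $(B_0,2B_0]$. Then $\lceil T/B\rceil\le2T/B$, and (12) together with the bound on $H(T)$ gives $R_m(T)=O(\sqrt{(1+c)\Lambda T})$. This proves Theorem 2, and (4) for known $T$.

For Theorem 1.ii, run a fresh copy tuned to horizon $2^r$ on slots $2^r,\dots,2^{r+1}-1$, for $r=0,1,\dots$. The starting times are deterministic, so each copy faces channels that satisfy (A1) and (A2). Bound (3) also covers an unfinished epoch. The benchmark is at most the sum of the benchmarks of the epochs. A restart can cause a handover only if $2^r>(1+c)M$, and then its cost is at most $\sqrt{(1+c)M2^r}$. Summing over $2^r\le T$ gives $O(\sqrt{(1+c)MT})$. If $T\le(1+c)M$, there are no handovers and the regret is at most $T$.

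*Tuning for a budget.* The bound $Q_0(T)\le T$ always holds. If $S<8$, staying on one RAT therefore proves (5). Otherwise let $B$ be the least power of two that is at least $\max\{2,\sqrt{T/M},8T/S\}$. Then $H(T)\le4\lceil S/8\rceil\le S$, and (3) gives (5). ■

### E. Proof of Theorem 3

We use the following result [9, Theorem 5.1 and its proof]: for $T\ge M\ge2$, every policy has $\bar Q(T)\ge\sqrt{MT}/20$ on some instance with independent i.i.d. Bernoulli arms. This proves part i when $c<1$ or $T<4$, and supplies the term $\sqrt{MT}$ in part ii.

Now fix an integer $1\le L\le T/4$ and put $a=1/(16T)$. Choose a RAT $\chi$ uniformly. All other RATs have throughput 0. RAT $\chi$ is a stationary chain on $\{0,1\}$ with $P_{01}=a$ and $P_{10}=1/L$. Its mean is $\mu=aL/(1+aL)$. Since $aL\le1/64$, we have $T\mu\ge L/17$.

Condition on the policy's randomness. Its sampling regret is nonnegative, because only $\chi$ ever offers throughput. Let $S_0$ be the number of handovers in the *null run*, in which every observation is 0. The actual run agrees with the null run until a 1 is observed.

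The null run consists of $S_0+1$ visits to RATs. A 1 can be observed only if, on some visit to $\chi$, the chain starts in state 1 or enters it. By a union bound and averaging over $\chi$, this has probability at most
$$\frac{(S_0+1)\mu+aT}M.$$
From the first such observation, the current period in state 1 has expected length $L$, by the strong Markov property. In expectation, at most $aT$ further periods begin by time $T$, each of mean length $L$. The expected throughput is therefore at most
$$\frac{17L}{16}\cdot\frac{(S_0+1)\mu+aT}M=\frac{17}{16}T\mu\Big(\frac{(S_0+1)L}{MT}+\frac{1+aL}M\Big).$$

If $(S_0+1)L\le MT/4$, this is at most $\frac{17}{16}(\frac14+\frac{65}{128})T\mu\le\frac56T\mu$. The sampling regret is then at least $L/102$.

Otherwise $S_0>MT/(4L)-1\ge MT/(8L)$. With probability at least $1-\mu-aT\ge7/8$, the chain stays at 0 and the null run occurs. The expected handover cost is then at least $cMT/(10L)$.

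Averaging over the policy's randomness, some $\chi$ gives
$$\bar R(T)\ge\min\Big\{\frac L{102},\frac{cMT}{10L}\Big\}.$$
For $c\ge1$ and $T\ge4$, take $L=\lfloor\min\{T/4,\sqrt{cMT}\}\rfloor$. This proves part i.

For part ii, take $L=\lfloor\frac14\min\{T,MT/(S+1)\}\rfloor$. If $L\ge1$, then $S_0\le S$ puts us in the first case, so some $\chi$ gives $\bar Q(T)\ge L/102$. If $L=0$, the i.i.d. bound suffices. Taking the larger of the two bounds completes the proof. ■

### F. Proof of Proposition 1

*Part i.* We use [6, Theorem 2 and Figure 1], stated for rewards. For $n\ge\max\{M,6\}$, there is a random table of $n$ reward vectors in $[0,1]^M$ in which one arm is best in every round. Against it, every player with unit switching cost has expected regret at least $M^{1/3}n^{2/3}/(100\log_2n)$, where the first action counts as a switch.

Append $T$ all-zero slots to the table, repeat the result periodically, and apply one uniform random phase to all RATs. For each fixed table the channels are jointly stationary. One RAT is best in every slot, so the regret against it is nonnegative in every slot, and its expected total including handover costs is $\bar R(T)$.

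With probability $(T-n+1)/(T+n)\ge1/3$, the horizon contains one whole copy of the table and otherwise only zeros. Given such a phase, the policy acts on that copy as a randomized player with no prior observation of the table. The cited bound applies, less one for the first action. Averaging over the phase and fixing a worst table proves the claim.

*Part ii.* RAT 1 always offers $1/2$. In instance A, RAT 2 always offers 0. Let $\nu$ be the expected number of uses of RAT 2 in this instance, so that $\bar Q_A=\nu/2$.

In instance B, RAT 2 is a rested chain on $\{0,1\}$ with $P_{01}=48/T$ and $P_{10}=16/T$. Its stationary mean is $3/4$.

With probability $1/4$ it starts at 0. Coupling with instance A shows that the policy then ever sees a 1 with probability at most $48\nu/T$. Its expected throughput is at most $T/2+48\nu$.

With probability $3/4$ it starts at 1. Its successive states satisfy
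$$E[X_{r+1}-X_r\mid X_1,\dots,X_r]=-\frac{64}T\Big(X_r-\frac34\Big).$$
By optional stopping, the expected sum of $X_r-3/4$ over all uses is at most $T/64$. The expected throughput is then at most $3T/4+T/64$.

Combining the two cases gives $\bar Q_B\ge13T/256-12\nu$. Hence $24\bar Q_A+\bar Q_B\ge13T/256$, and one of the two regrets is at least $13T/6400>T/500$. ■
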